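# Joint estimation in the generalized Mallows model: a polynomial time approximation scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum likelihood (ML) estimation of the central ranking $\pi_0$ and the parameters $\theta\ge0$ of the generalized Mallows model together, from an arbitrary set of $N$ complete rankings of $n$ items. We prove three results. (1) For every fixed $\varepsilon>0$, a randomized algorithm running in time polynomial in $n$ and $N$ finds a pair $(\pi_0,\theta)$ whose negative log-likelihood is within a factor $1+\varepsilon$ of the minimum. The degree of the polynomial depends on $\varepsilon$. (2) The exact problem is NP-hard, and has no fully polynomial approximation scheme unless P = NP. (3) If the matrix of pairwise preferences is not required to come from rankings, approximation within a factor 1.36 is NP-hard.

## 1 Introduction

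Suppose that $N$ judges have each ordered the same $n$ items. The generalized Mallows model [Fligner and Verducci, 1986] summarizes such data by a central ranking $\pi_0$ and one concentration parameter for each position of $\pi_0$. [Meilă et al., 2007] showed that its likelihood depends only on pairwise preference frequencies, and gave a search that maximizes it over $\pi_0$ and $\theta$ together. That search can take $n!$ steps.

When the parameters are constrained to be equal, the problem is Kemeny's consensus ranking problem, which has a polynomial time approximation scheme [Kenyon-Mathieu and Schudy, 2007]. For the joint problem we know of no earlier approximation guarantee. The two problems differ substantially: fitting $\theta$ to an exact consensus ranking can lose a factor of order $n/\ln n$.

We give an approximation scheme for the joint problem. The data need not be concentrated, unimodal, or drawn from the model.

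## 2 Background: the model and its sufficient statistics

Let $Q_{xy}$ be the fraction of the rankings in which $x$ precedes $y$. We work with $q(x,y)=Q_{yx}\ge0$, the cost of putting $x$ before $y$. It satisfies

$$q(x,x)=0,\qquad q(x,y)+q(y,x)=1\quad(x\ne y),\tag{1}$$

$$q(x,y)\le q(x,z)+q(z,y).\tag{2}$$

The triangle inequality (2) holds for a single ranking by transitivity, and is preserved by averaging.

Given $\pi_0$, let $n_x$ be the number of items after $x$, and let

$$V_x=\sum_{y:\ x\prec_{\pi_0}y}q(x,y)\le n_x .$$

We index each parameter by the item occupying its position. The negative log-likelihood per ranking is [Meilă et al., 2007]

$$\mathcal L(\theta,\pi_0)=\sum_x\Big[\theta_xV_x+\ln\sum_{j=0}^{n_x}e^{-j\theta_x}\Big],\qquad\theta_x\ge0 .$$

The limit $\theta_x=\infty$ is allowed.

## 3 The joint ML problem

### 3.1 Eliminating the parameters

For fixed $\pi_0$, each $\theta_x$ solves a convex problem in one variable. It remains to minimize

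$$F(\pi_0)=\sum_xh_{n_x}(V_x),\qquad h_i(t)=\inf_{\theta\ge0}\Big[\theta t+\ln\sum_{j=0}^ie^{-j\theta}\Big].$$

Let $F^*$ be the minimum. Define

$$\varphi(\theta)=-\ln(1-e^{-\theta})=\sum_{j\ge1}\frac{e^{-j\theta}}j,$$

$$h(t)=\inf_{\theta>0}[\theta t+\varphi(\theta)]=\ln(1+t)+t\ln(1+1/t).$$

The function $\varphi$ is decreasing and is its own inverse. It satisfies $\varphi(\ln(1+t))=\ln(1+1/t)$ and $\ln t\le\varphi(1/t)\le\ln(1+t)$. The functions $h_i\le h$ are concave, nondecreasing and zero at $0$, hence subadditive.

**Lemma 1**

(a) *$h_i(t)$ is at least the entropy of any distribution on $\{0,\dots,i\}$ with mean at most $t$.*

(b) *$h(t)-h_i(t)\le h(t')$, where $t'=1/((1+1/t)^{i+1}-1)$.*

(c) *If $t\le i$, then $h_i(t)\ge(1-3/\ln(i+1))\,h(t)$.*

**Proof.** Part (a) is Gibbs' inequality.

A geometric variable with mean $t$ has entropy $h(t)$. Its quotient and remainder modulo $i+1$ are independent, and the quotient is geometric with mean $t'$. Applying (a) to the remainder gives (b).

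For (c), put $u=t/(i+1)$, so that $t'\le u\le1$. Since $h'(t)=\ln(1+1/t)$,

$$h(t)\ge u\int_1^{i+1}\ln\Big(1+\frac1{u\xi}\Big)d\xi\ge u\ln(1+1/u)\ln(i+1).$$

Finally, $h(u)\le3u\ln(1+1/u)$ for $u\le1$. □

### 3.2 Estimating the central ranking

Consensus ranking minimizes $\sum_xV_x$. The terms of $F$ are concave, so $F$ favors placing the disagreement on a few items.

For example, take three rankings that agree on $n-1$ items, with a further item $y$ last in two of them and first in the third. Putting $y$ first gives $F=\ln n$. The consensus ranking puts $y$ last, and so does the greedy rule of [Cohen et al., 1999]. Sorting by average rank [Fligner and Verducci, 1988] puts $y$ after about $2n/3$ items. Every item before $y$ has $V_x=1/3$, so all three methods give $F=\Omega(n)$.

**Theorem 1** *For every $\varepsilon>0$ there are a constant $C(\varepsilon)$ and a randomized algorithm with the following property. Given $q$ satisfying (1) and (2), with entries that are multiples of $1/N$, it runs in time $(nN)^{C(\varepsilon)}$. With probability at least $1/2$ it returns $\pi_0$ with $F(\pi_0)\le(1+\varepsilon)F^*$.*

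Every set of $N$ complete rankings meets the hypotheses. Repetition makes the failure probability exponentially small. We count arithmetic operations, $\ln$ and $\exp$ at unit cost.

If $F^*=0$, sorting by the column sums of $Q$ is optimal. Otherwise some $V_x\ge1/N$ at the optimum, so $F^*\ge(\ln2)/N$. We assume this from now on.

## 4 Approximate ML estimation

### 4.1 Subproblems

A subproblem consists of a set $A$ of items, *offsets* $b_x\ge0$, and *exit costs* $e_x\in\mathbb R\cup\{\infty\}$. A solution is an ordered list $S$ of some of the items of $A$. Its value is

$$\operatorname{val}(S)=\sum_{x\in S}h\Big(b_x+\sum_{y\text{ after }x\text{ in }S}q(x,y)\Big)+\sum_{x\in A\setminus S}e_x .$$

Offsets account for items already placed after $A$. An item that exits will be placed earlier in the ranking by an enclosing call.

We split $A$ around a pivot, as in quicksort, and solve the right part first. An item $y$ that stays there increases the offsets of the left part. It is charged a *price* $\hat g_y$ for this, estimated from a sample of constant size. The left part is then solved with its true offsets.

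### 4.2 The algorithm

Let $\varepsilon\le1/20$. We prove the ratio $1+O(\varepsilon)$, where $O(\cdot)$ hides absolute constants. Set

$$\kappa=\varepsilon/10,\qquad K=2/\varepsilon,\qquad\beta=\varepsilon^3,\qquad r=1+\lceil1/\varepsilon\rceil .$$

A small constant $\eta=\eta(\varepsilon)$ is fixed in Lemma 6. Next choose $\Lambda$ and an integer $s$ so large that

$$\frac2{\eta\sqrt{\varepsilon\Lambda}}+r\sqrt{\frac2{\eta s}}\le\eta.\tag{3}$$

Last, choose $m_0$ sufficiently large in terms of all these constants.

Let $c_{\min}=\varepsilon/(nN)$. The grid $\mathcal G$ consists of the numbers $c_{\min}(1+\varepsilon)^j$, $j\ge0$, up to the first one exceeding $\ln(1+n)$. Write $\lceil t\rceil_{\mathcal G}$ for the least grid value that is at least $t$. Put $w(c)=\varphi((1+\varepsilon)c)$. The series for $\varphi$ and the definition of $h$ give

$$w(c)\le e^{-\varepsilon c}\varphi(c),\qquad h(t)\le(1+\varepsilon)c+w(c)\,t.\tag{4}$$

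**Table 1:** The recursive search. The argument $a\in\mathcal G$ is called the *floor*.

> **Algorithm** SPLITPI$(A,b,e,a)$
>
> 1. Let $m=|A|$. If $m\le m_0$, return a list of minimum value, found by enumeration.
> 2. Put $e'_x=\min\{e_x,h(b_x+m)\}$. For a list $S$, let $S^+$ be $S$ preceded, in any order, by all $x\in A\setminus S$ with $e'_x<e_x$. Record $\emptyset^+$.
> 3. Make $\lceil10/\varepsilon\rceil$ independent trials, each as follows.
>    - Draw a pivot $p$ and samples $x_{ij}$ ($i\le r$, $j\le s$), independently and uniformly from $A$.
>    - Put $R=\{y\in A:q(p,y)<1/2\}$ and $L=A\setminus R$. Abandon the trial if $\min(|L|,|R|)<\kappa m$.
>    - For every $a'\in\mathcal G$ with $a'\ge a$, and every choice of weights $\omega_{ij}\in\{0\}\cup\{w(c):c\in\mathcal G,\ a'\le c\le\Lambda a'\}$:
>      - Put $\tau=\ln m/(\beta m\,\varphi(a'))$.
>      - For $y\in R$ with $q(p,y)\le\tau$, put $\hat g_y=\min_i\frac ms\sum_j\omega_{ij}\,q(x_{ij},y)$. The other $y\in R$ are *barred*, and get $\hat g_y=2h(n)$.
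>      - Compute $S_R=$ SPLITPI$(R,b,e'-\hat g,a')$.
>      - Put $b'_x=b_x+\sum_{y\in S_R}q(x,y)$ and compute $S_L=$ SPLITPI$(L,b',e',a')$.
>      - Record $(S_LS_R)^+$.
> 4. Take a recorded list of least value, delete every $x$ with $e_x<h(b_x)$, and return the result.

An item added at the front of a list costs at most $h(b_x+m)$. Hence, with each value taken in its own subproblem,

$$\operatorname{val}(\emptyset^+)\le\sum_{x\in A}e'_x,\qquad\operatorname{val}((S_LS_R)^+)\le\operatorname{val}(S_L)+\operatorname{val}(S_R)+\sum_{y\in R\setminus S_R}\hat g_y.\tag{5}$$

The deletions in step 4 only lower the value. Every call, including those ending in step 1, therefore satisfies

$$e_x\ge h(b_x)\quad\text{for all }x\text{ in the returned list.}\tag{6}$$

The full algorithm enumerates the last $k_0=\lceil e^{3/\varepsilon}\rceil$ items of the ranking, in order. We call them the *tail*. For each tail it runs SPLITPI on the other items, with $b_x=\sum_{y\in\text{tail}}q(x,y)$, $e\equiv\infty$ and $a=c_{\min}$, and appends the tail. It outputs the ranking with the least $F$. If $n\le k_0$, it enumerates all rankings.

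### 4.3 Number of calls

The recursion has depth at most $d=1+\kappa^{-1}\ln n$. Apart from the choice of $a'$, a call has a number of children bounded in terms of $\varepsilon$. The floors along a branch form a nondecreasing sequence in $\mathcal G$, and there are at most $2^{d+|\mathcal G|}$ such sequences of each length. Since $|\mathcal G|=O(\varepsilon^{-1}\ln(nN/\varepsilon))$, the total time is $(nN)^{C(\varepsilon)}$.

## 5 Analysis of the search

Fix an optimal ranking $\prec$, with its values $V_x$, and consider the run that uses its tail. Sums over items now exclude the tail. Define the *charge* $c_x$ and the rounded parameter $\theta_x$ by

$$c_x=\lceil\ln(1+V_x)\rceil_{\mathcal G},\qquad\theta_x=\varphi(c_x).$$

Then $\theta_xV_x\le V_x\ln(1+1/V_x)\le1$. Put $B=\sum_x\theta_xV_x$ and $H=B+\sum_xc_x$. We have

$$H\le(1+\varepsilon)\sum_xh(V_x)+\varepsilon/N.\tag{7}$$

We use $\prec$ to build a random tree of good choices. We then show that the search is likely to contain this tree, and that following it costs at most $(1+O(\varepsilon))H$ in expectation.

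### 5.1 The reference tree

A node $v$ has a set $A_v$ of $m=m_v$ items, a subset $I_v$ of items that are *active* on entry, and an inherited floor $a$. At the root all items are active and $a=c_{\min}$. If $m\le m_0$, the node is a leaf. Otherwise we proceed as follows.

1. Replace $a$ by $\max\{a,\lceil\varepsilon\mu_v\rceil_{\mathcal G}\}$, where $\mu_v=\big(\frac1m\sum_{x\in A_v}\sqrt{c_x}\big)^2$.
2. Every active $x$ with $w(\max\{c_x,a\})\le1/m$ *retires*.
3. If fewer than $2\varepsilon m$ items are still active, they are *flushed* and $v$ has no children. Otherwise $v$ *splits*, and we continue.
4. Let $\gamma_v$ be the $\lceil\varepsilon m\rceil$-th smallest charge of an active item. Raise the floor to $a_v=\max\{a,\gamma_v\}$, and put
$$\theta^v_x=\varphi(\max\{c_x,a_v\}),\qquad w^v_x=w(\max\{c_x,a_v\}),\qquad\tau=\frac{\ln m}{\beta m\,\varphi(a_v)}.$$
5. Let $T$ be the set of active $z$ with $c_z\le a_v$ and $\sum_{x\prec z,\ x\text{ active}}\theta_x^v\,q(x,z)\le K$. Obtain $T^\circ$ by deleting the first and last $\lfloor|T|/4\rfloor$ elements of $T$ under $\prec$. Draw $p$ uniformly from $T^\circ$.
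6. *Eject* every active $y\succ p$ with $q(p,y)>\tau$ (type I), and every active $x\prec p$ with $q(x,p)>1/2$ (type II).

Retired, flushed and ejected items are inactive from then on. The children of $v$ have the item sets $L,R$ of Table 1, **including inactive items**, and inherit the floor $a_v$. Their active sets are denoted $I_L,I_R$. At a splitting node, "active" will mean active in step 4.

**Lemma 2** *At a splitting node the following hold.*

(a) *Every active $x$ has $\theta^v_x\ge m^{\varepsilon/2-1}$ and $V_x\le m^{1-\varepsilon/2}$. Also $\tau<1/4$.*

(b) *$|T|\ge\varepsilon m/2$ and $|T^\circ|\ge\varepsilon m/4$.*

(c) *There are at most $\beta m/\ln m$ ejections of type I and at most $2Km^{1-\varepsilon/2}$ of type II. The other active items go to $L$ if they precede $p$, and to $R$ otherwise. Moreover $|L|,|R|\ge\kappa m$.*

(d) *Each $z\in T$ is ejected with probability at most $\kappa/10$.*

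(e) *Let $z\in T$, let $y$ be any item with $q(z,y)\le\tau$, and let $X$ be a set of active items preceding $z$. Then*
$$\sum_{x\in X}w_x^v\,q(x,y)\le e^{-\varepsilon a_v}\Big(K+\frac{|X|\ln m}{\beta m}\Big)\le e^{-\varepsilon a_v}\,\frac{2\ln m}\beta .$$

**Proof.** (a) Let $c=\max\{c_x,a_v\}$. Since $\gamma_v$ is the charge of an active item, we still have $w(c)>1/m$. If $c\ge\frac12\ln m$, then (4) gives $\varphi(c)\ge m^{\varepsilon/2-1}$. Otherwise $\varphi(c)\ge e^{-c}\ge m^{-1/2}$. Next, $V_x\le1/\theta_x\le1/\theta_x^v$. Some active item has $\theta_x^v=\varphi(a_v)$, so $\tau\le m^{-\varepsilon/2}\ln m/\beta<1/4$.

(b) At least $\varepsilon m$ active items have charge at most $a_v$. The sums in step 5 total at most $\sum_{x\in A_v}\theta_xV_x\le m$, so at most $m/K$ of them exceed $K$.

(c) Since $\varphi(a_v)V_p\le\theta_pV_p\le1$, there are at most $V_p/\tau\le\beta m/\ln m$ ejections of type I. The bound for type II follows from $p\in T$ and (a). The statement about sides follows from (1) and $\tau<1/4$. At least $\varepsilon m/8-1$ elements of $T$ lie on each side of $p$, and only $o(m)$ items are ejected.

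(d) At most $K\beta m/\ln m$ pivots eject $z$ by type I, because $z\in T$. At most $2V_z$ eject it by type II. Both counts are $o(m)$, while $|T^\circ|\ge\varepsilon m/4$.

(e) By (2) and (4), $w^v_xq(x,y)\le e^{-\varepsilon a_v}\big(\theta_x^vq(x,z)+\varphi(a_v)\tau\big)$. Sum over $X$. □

At each splitting node we also draw uniform samples $x_{ij}$ from $A_v$. Call $x$ *visible* if $c_x\le\Lambda a_v$. The *correct guess* takes $a'=a_v$. It gives a sampled item $x$ the weight $w_x^v$ if $x\in I_L$ and $x$ is visible, and the weight $0$ otherwise. This guess defines the prices $\hat g_y$ of the reference tree. They estimate

$$g_y=\sum_{x\in I_L}w_x^v\,q(x,y),\qquad y\in R.$$

The reference tree does not depend on the offsets or exit costs passed between calls.

### 5.2 The search follows the reference tree

A call *follows* a reference subtree if the root of that subtree does not split. It also follows it if some trial draws the root's pivot and samples and, under the correct guess, both recursive calls follow the corresponding child subtrees.

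**Lemma 3** *Consider a reference node, and a call with its item set and inherited floor and with arbitrary $b,e$. There is an event of probability exactly $3/4$ on which the call follows a subtree. Conditionally on this event, that subtree has the law of the reference subtree.*

**Proof.** We use induction, allowing auxiliary coins. If the node does not split, toss a coin of bias $3/4$.

Otherwise, call a trial successful if $p\in T^\circ$ and the events of both recursive calls occur under the correct guess. By Lemma 2(c), such a trial is not abandoned. Each of the two events has conditional probability exactly $3/4$, whatever happened before. Conditioning on success therefore leaves $p$ uniform in $T^\circ$, the samples uniform, and the two subtrees with their reference laws.

A trial succeeds with probability at least $9\varepsilon/64$, so some trial succeeds with probability greater than $3/4$. Take the first such trial, and use a coin to reduce the probability to exactly $3/4$. □

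We need names for the losses along the tree. Let $\bar c_x$ be the maximum of $c_x$ and the floor in force when $x$ becomes inactive or reaches a leaf. If $x$ becomes inactive, let $u(x)$ be the node where this happens. Put

$$\Phi_{\rm ret}=\sum_{x\text{ retired}}\ln m_{u(x)},\qquad\Phi_{\rm ej}=\sum_{x\text{ of type I}}\ln m_{u(x)}+\frac1\beta\sum_{x\text{ of type II}}\ln m_{u(x)},$$

$$\Omega=\sum_{v\text{ splits}}\ \sum_{y\in I_R}(\hat g_y-g_y)^+ .$$

For a retired or ejected item $y$, let $M=m_{u(y)}$. Let $v_0,v_1,\dots$ be the successive nodes containing $y$. The sequence starts at $u(y)$ if $y$ retired, and at the child of $u(y)$ if $y$ was ejected. At a splitting node $v_i$:

- let $\hat g^{(i)}=\hat g_y$ if $y\in R$, and $0$ otherwise;
- let $g^{(i)}=g_y$ if $y\in R$ and $y$ is not barred, and $0$ otherwise.

Let $J_i$ indicate that $v_i$ exists and splits, and that $\hat g^{(0)}+\dots+\hat g^{(i-1)}\le h(M)$. Define

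$$U_y=\sum_iJ_i\,(g^{(i)}-\hat g^{(i)})^+ .$$

**Lemma 4** *If the top call follows the reference tree, its list has value at most*

$$(1+\varepsilon)\sum_x\bar c_x+B+6\varepsilon\Phi_{\rm ret}+5\Phi_{\rm ej}+\Omega+\sum_yU_y .$$

**Proof.** For a splitting node, with $S_R$ the list returned under the correct guess, put

$$\Delta_v=\sum_{y\in I_R}(\hat g_y-g_y)^++\sum_{y\in S_R\setminus I_R}(g_y-\hat g_y)^+ .$$

Let $Z_v$ be the sum of the following terms:

- $(1+\varepsilon)\bar c_x$ for each $x\in I_v$, plus $1$ if $x$ eventually retires, plus $2\ln m_{u(x)}$ if it is eventually ejected or flushed;
- $\theta_xq(x,y)$ for each pair $x\prec y$ in $I_v$;
- $\Delta_{v'}$ for each splitting node $v'$ in the subtree of $v$.

We claim that the call at $v$, with arguments $b,e,a$, returns a list of value at most

$$\sum_{x\in A_v\setminus I_v}e_x+\sum_{x\in I_v}w(\max\{c_x,a\})\,b_x+Z_v.\tag{8}$$

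If $m\le m_0$, compare with $I_v$ listed in the order $\prec$ and use (4).

Otherwise, suppose that $x$ becomes inactive at $v$. If it retires, (4) gives

$$e'_x\le h(b_x+m)\le(1+\varepsilon)\bar c_x+w(\bar c_x)b_x+1 .$$

In the other cases, subadditivity gives the same bound with $h(m)\le2\ln m$ in place of $1$. Together with $e'\le e$ and (5), this proves (8) if $v$ does not split.

If $v$ splits, apply (8) to both children and use (5). The increase of the offsets in $L$ contributes $\sum_{y\in S_R}g_y$. The terms involving prices thus total

$$\sum_{S_R}g_y+\sum_{R\setminus S_R}\hat g_y-\sum_{R\setminus I_R}\hat g_y=\sum_{I_R}g_y+\sum_{S_R\setminus I_R}(g_y-\hat g_y)+\sum_{I_R\setminus S_R}(\hat g_y-g_y).$$

The first sum on the right is covered by the pairs in $I_L\times I_R$, and the other two by $\Delta_v$. This proves (8).

At the root, the offset terms and pair terms total at most $B$. There are at most $\varepsilon\Phi_{\rm ret}$ retired items, since $\ln m_0\ge1/\varepsilon$. Ejections contribute at most $2\Phi_{\rm ej}$. Nodes where flushing occurs have disjoint item sets, and more than a $1-2\varepsilon$ fraction of each set is retired or ejected. So flushing contributes at most $5\varepsilon(\Phi_{\rm ret}+\Phi_{\rm ej})$.

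It remains to bound the second sum in $\Delta_v$. Let $y\in S_R\setminus I_R$ and $M=m_{u(y)}$. At $u(y)$ we had $e'_y\le h(b_y)+h(M)$. Going down the tree, $b_y$ does not decrease, and the exit cost falls by at least each price charged to $y$. By (6), the prices charged to $y$ from $u(y)$ through $v$ total at most $h(M)$. In particular $y$ is not barred at $v$.

The term of $y$ is therefore included in $U_y$, unless $y$ is ejected at $v$ itself. In that case the ejection has type II, and Lemma 2(e) gives $g_y\le2\ln m/\beta$. These terms total at most $2\Phi_{\rm ej}$. □

### 5.3 The cost of ejections and floors

**Lemma 5** *We have $\mathbb E\Phi_{\rm ej}=O(\varepsilon)B$. Moreover, for every outcome,*

$$\Phi_{\rm ret}\le(1+\varepsilon)\sum_x\bar c_x,\qquad\sum_x\bar c_x\le(1+O(\varepsilon))\sum_xc_x+O(\varepsilon)\Phi_{\rm ej}.$$

**Proof.** *Ejections.* Given the history, the expected type I contribution at a node is at most

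$$\frac4\varepsilon\sum_{p\in A_v}\sum_{y\succ p}\frac{\ln m}m\ \mathbf 1\Big[\frac{\ln m}m<\beta\theta_pq(p,y)\Big].$$

Along the splitting nodes containing $p$, the quantity $(\ln m)/m$ grows by a factor of at least $(1-\kappa)^{-1/2}$ per step. Summing the geometric series for each pair $(p,y)$ gives a total of at most $8\beta B/(\varepsilon\kappa)=80\varepsilon B$.

An active $x$ is ejected by type II with probability at most $8V_x/(\varepsilon m)\le8\theta_xV_xm^{-\varepsilon/2}/\varepsilon$, by Lemma 2(a). Multiply by $\ln m/\beta$ and sum over the geometrically spaced sizes $m>m_0$. For large $m_0$ the result is at most $\varepsilon\theta_xV_x$.

*Retirements.* If $x$ retires at a node of size $m$, then $(1+\varepsilon)\bar c_x\ge\varphi(1/m)\ge\ln m$.

*Floors.* Let $\gamma(x)$ be the largest $\gamma_v$ over the splitting nodes at which $x$ is active, or $0$ if there are none. Then

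$$\bar c_x\le c_x+2\varepsilon\max_{v:\,x\in A_v}\mu_v+(\gamma(x)-c_x)^+ .$$

For a fixed tree and a uniformly random item, the averages $\sqrt{\mu_v}$ along its path are conditional expectations of $\sqrt{c_x}$. Doob's $L^2$ maximal inequality gives $\sum_x\max_v\mu_v\le4\sum_xc_x$.

For the last term, fix $t>0$ and consider the topmost splitting nodes with $\gamma_v\ge t$. Their item sets are disjoint, and every $x$ with $c_x<t\le\gamma(x)$ is active in one of them. Each has fewer than $\varepsilon m$ active items of charge below $t$. Each of its other items either has $c_x\ge t$, or has been retired or ejected and satisfies

$$2\ln m_{u(x)}\ge\varphi(1/m)\ge\gamma_v\ge t .$$

Integrating over $t$ gives

$$\sum_x(\gamma(x)-c_x)^+\le2\varepsilon\Big(\sum_xc_x+2\Phi_{\rm ret}+2\Phi_{\rm ej}\Big).$$

Substitute the bound on $\Phi_{\rm ret}$ and rearrange. □

### 5.4 The errors in the prices

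A sample of constant size can miss most of $g_y$ when that sum comes from a few items just before the pivot. The next lemma shows that, summed over the whole path of $y$, these misses are small in expectation.

**Lemma 6** *We have $\mathbb E\Omega\le\varepsilon B$. If $\eta$ is small enough in terms of $\varepsilon$, then $\mathbb E\sum_yU_y\le\varepsilon\,\mathbb E(\Phi_{\rm ret}+\Phi_{\rm ej})$.*

**Proof.** An item $y\in I_R$ is not barred. Given the pivot, $\hat g_y$ is the minimum of $r$ independent nonnegative variables with mean at most $g_y$. Hence $\Pr(\hat g_y>t)\le(g_y/t)^r$, and so $\mathbb E(\hat g_y-g_y)^+\le g_y/(r-1)$. Each pair is separated at most once, so these $g_y$ total at most $B$. This proves the first claim.

For the second, fix a retired or ejected item $y$, and condition on the history before the pivot of $v_0$ is drawn. We show that $\mathbb EU_y\le\varepsilon\ln M$. Below, $C$ denotes constants that depend on $\varepsilon$ but not on $\eta,\Lambda,s,m_0$.

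At a splitting node $v=v_i$, define for active $x$

$$f(x)=w^v_x\,q(x,y),\qquad D=\{z\in T:q(z,y)\le\tau\},\qquad D_x=\{z\in D:z\succ x\},$$

and introduce the potential

$$\Psi_i=\sum_{x\text{ active}}f(x)\sqrt{|D_x|/m}.$$

The item $y$ goes to $R$ unbarred exactly when $p\in D$. Lemma 2(e), applied to the last element of $D$, gives

$$\Psi_i,\ g^{(i)}\le e^{-\varepsilon a_v}\,\frac{2\ln M}\beta.\tag{9}$$

*Step 1: the error at one node.* Suppose that $p\in D$, and write $g=g_y$. Call $x\in I_L$ *near* if fewer than $\eta m$ elements of $T$ lie strictly between $x$ and $p$. Call it *far* otherwise.

Let $x$ be far. By Lemma 2(c), at least $\eta m/2$ items $z\in T\cap I_L$ follow it. Each has $w^v_z\ge w_x^v$, so (2) gives $f(x)\le w^v_xq(x,z)+f(z)$. Summing over these $z$ yields

$$f(x)\le\frac{2(1+g)}{\eta m}.$$

Since $a_v\ge\varepsilon\mu_v$, Markov's inequality shows that at most $m/\sqrt{\varepsilon\Lambda}$ items are invisible. The far invisible items thus contribute at most $2(1+g)/(\eta\sqrt{\varepsilon\Lambda})$ to $g$.

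In each of the $r$ sample groups, the far visible samples give an unbiased estimate of the far visible part of $g$. Its variance is at most $\frac ms\sum_{x\text{ far}}f(x)^2\le2(1+g)^2/(\eta s)$. The other samples only increase the estimate. By (3),

$$\mathbb E\big[(g-\hat g_y)^+\mid p\big]\le\eta(1+g)+\sum_{x\text{ near}}f(x).$$

A given $x$ is near for at most $\min\{2\eta m,|D_x|\}\le\sqrt{2\eta m|D_x|}$ pivots in $D$. Let $\mathbb E_i$ denote expectation given the history before the pivot of $v_i$. Averaging over $p\in T^\circ$ gives

$$\mathbb E_i(g^{(i)}-\hat g^{(i)})^+\le\eta\,(1+\mathbb E_ig^{(i)})+\frac{6\sqrt\eta}\varepsilon\,\Psi_i.\tag{10}$$

*Step 2: small floors change the weights slowly.* Let $v'$ be a child of $v$ that splits. By Lemma 2(c),

$$\mu_{v'}\le\mu_v/\kappa^2\le a_v/(\varepsilon\kappa^2).$$

At least $\varepsilon m_{v'}$ items of $v'$ have charge at least $\gamma_{v'}$, so $\gamma_{v'}\le\mu_{v'}/\varepsilon^2$. It follows that $a_{v'}\le a_v/(\varepsilon^3\kappa^2)$.

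Now $w(c)\sim\ln(1/c)$ as $c\to0$. Hence there is $c_*=c_*(\varepsilon)>0$ such that $a_v<c_*$ implies

$$w^{v'}_x\ge(1-\kappa/10)\,w_x^v\quad\text{for all }x.\tag{11}$$

Call step $i$ *exceptional* if $J_{i+1}=0$, or if $a_{v_{i+1}}>a_{v_i}\ge c_*$. Inequality (11) holds at every other step. Let $X_i=\Psi_i$ at exceptional steps, and $X_i=0$ otherwise. The floor leaves each grid value at most once, so (9) gives

$$\sum_iJ_iX_i\le\frac{2\ln M}\beta\Big(1+\sum_{j\ge0}e^{-\varepsilon c_*(1+\varepsilon)^j}\Big)\le C\ln M.\tag{12}$$

*Step 3: the potential grows.* Suppose that $J_i=1$. When $D_x\ne\emptyset$, let $\rho_x$ be the fraction of $D_x$ that is not ejected. Put $\lambda=(1-\kappa)^{-1/2}(1-\kappa/10)\le2$. We claim that, for every outcome,

$$\lambda\sum_{x:\,D_x\ne\emptyset}f(x)\sqrt{|D_x|/m}\ \rho_x\ \le\ J_{i+1}\Psi_{i+1}+2g^{(i)}+2X_i+C.\tag{13}$$

At an exceptional step, $2X_i$ alone covers the left side. Otherwise $y$ is not barred, its child $v'$ splits, and (11) holds. Each term on the left is at most $2f(x)$.

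At most $2\beta m/\ln m$ items are ejected. By Lemma 2(e), their terms total at most $2(K+2)$. If $p\in D$, the terms of the items in $I_L$ total at most $2g^{(i)}$.

Consider any remaining $x$ with $\rho_x>0$. We check that $x$ and all unejected elements of $D_x$ go to $v'$ together with $y$.

- If $p\in D$, then $x\succeq p$, and they all go to $R$.
- If $p\notin D$, then $y\in L$, so $q(p,y)\ge1/2$. An unejected $z\in D_x$ with $z\succeq p$ would give $q(p,y)\le q(p,z)+q(z,y)\le2\tau<1/2$. So all such $z$ precede $p$, as does $x$, and they all go to $L$.

Those $x$ that retire at $v'$ have $w_x^v\le2/m_{v'}$ by (11), so their terms total at most $4$.

An unejected $z\in D_x$ has $c_z\le a_v$. If it retired at $v'$, then every active item would retire, and $v'$ would not split. Its sum in step 5 can only decrease, and $\tau$ can only increase. So $z$ belongs to the set $D_x$ of $v'$ as well.

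Finally, $m_{v'}\le(1-\kappa)m$ and $\sqrt{\rho_x}\ge\rho_x$. With (11), the term of each $x$ that remains active is therefore at most its term in $\Psi_{i+1}$. This proves (13).

By Lemma 2(d), $\mathbb E_i\rho_x\ge1-\kappa/10$. The left side of (13) thus has conditional expectation at least $(1+\kappa/4)\Psi_i$.

*Step 4: summing along the path.* There are at most $C\ln M$ steps. Multiply (13) by $J_i$, take expectations, and sum over $i$. Using (12),

$$\frac\kappa4\,\mathbb E\sum_iJ_i\Psi_i\le2\,\mathbb E\sum_iJ_ig^{(i)}+C\ln M .$$

Before the last step with $J_i=1$, the prices $\hat g^{(i)}$ total at most $h(M)$. Bounding the last step by (9) gives

$$\sum_iJ_ig^{(i)}\le h(M)+U_y+2\ln M/\beta .$$

Substituting both estimates into (10) yields $\mathbb EU_y\le C\sqrt\eta\,(\ln M+\mathbb EU_y)$. Choose $\eta$ with $C\sqrt\eta\le\varepsilon/2$. Then $\mathbb EU_y\le\varepsilon\ln M$, and summing over $y$ completes the proof. □

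### 5.5 Proof of Theorem 1

Section 4.3 gives the running time. Condition on the event of Lemma 3 for the top call with the optimal tail. By Lemmas 4–6, the returned list has expected value at most $(1+O(\varepsilon))H$. Since $e\equiv\infty$, the list contains every item outside the tail.

Because $h_i\le h$, the resulting ranking has $F$ at most this value plus the cost of the tail. Outside the tail $n_x\ge k_0$, so Lemma 1(c) gives $h(V_x)\le h_{n_x}(V_x)/(1-\varepsilon)$. Together with (7) and $F^*\ge(\ln2)/N$, this shows that $F-F^*\ge0$ has conditional expectation $O(\varepsilon)F^*$.

By Markov's inequality, $F\le(1+O(\varepsilon))F^*$ with probability at least $\frac34\cdot\frac23=\frac12$. Rescale $\varepsilon$. □

## 6 Consequences and hardness

### 6.1 The conjugate prior and misspecified data

Under the conjugate prior of [Meilă et al., 2007], the posterior density is proportional to $e^{-(N+\nu)\mathcal L}$, with $Q$ replaced by $(NQ+\nu\Gamma)/(N+\nu)$. Theorem 1 approximates the minimum of this exponent whenever $\Gamma$ is the matrix of $\nu$ rankings. The same holds for integer $\nu$ when all off-diagonal entries of $\Gamma$ equal $1/2$. The time is polynomial in $n$ and $N+\nu$.

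The theorem also gives a guarantee on unseen data.

**Corollary 1** *Fix $\varepsilon\in(0,1)$, and let $P^*$ be any distribution on rankings. From $\mathrm{poly}(n)$ independent samples, in $\mathrm{poly}(n)$ time, one can find a generalized Mallows model $\hat P$ such that, with probability at least $0.9$,*

$$\mathbb E_{P^*}[-\ln\hat P]\le(1+\varepsilon)\inf_{\theta\ge0,\,\pi_0}\mathbb E_{P^*}[-\ln P_{\theta,\pi_0}]+\varepsilon .$$

**Proof.** Choose $\zeta=1/\mathrm{poly}(n)$ with $nh(n\zeta)\le\varepsilon/3$. By Hoeffding's inequality, polynomially many samples estimate all pairwise probabilities within $\zeta$, with probability $0.95$. Every $V_x$ of every ranking is then accurate within $n\zeta$. By subadditivity, the empirical $F^*$ exceeds the population optimum by at most $\varepsilon/3$.

Run the algorithm five times and keep the best ranking. Fit each $\theta_x$ to the empirical $V_x$ plus $n\zeta$. The population loss is then at most the empirical $F$ plus $\varepsilon/3$. □

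### 6.2 Exact estimation

**Theorem 2** *Minimizing $F$ for a given list of rankings is NP-hard. Unless P = NP, it has no deterministic approximation scheme with time polynomial in $n$, $N$ and $1/\varepsilon$. A randomized scheme of this kind would imply NP $\subseteq$ BPP.*

**Proof.** Consensus ranking is NP-hard [Bartholdi et al., 1989]. Take an instance with $N$ rankings of $k\ge2$ items, which we call *real*. Its objective $W=\sum_xV_x\le k^2$ is a multiple of $1/N$.

Let $b=100Nk^3$, and add $b^2$ dummy items in a fixed order. Make $b$ copies of each ranking. Put the dummies before the real items in one copy, and after them in the others. Lemma 1(b) gives $h(t)-h_i(t)\le b^{-2}$ whenever $i\ge b^2/2$ and $t\le2b$.

Suppose that $\pi_0$ puts all real items first. The dummies add $b$ to each real $V_x$. They cost nothing if they are in their fixed order, and at least nothing otherwise. Since $-b^{-2}\le h''\le0$ on $[b,\infty)$, with the dummies in order we have

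$$kh(b)+h'(b)W-k^3/b^2\le F\le kh(b)+h'(b)W .$$

Here $1/(2b)\le h'(b)\le1/b$. Thus $F^*\le kh(b)+0.01$, and a nonoptimal $W$ forces $F\ge F^*+1/(3bN)$.

Now suppose that exactly $j\ge1$ dummies precede some real item. Each of them has $V_x\ge1/2$, and so costs at least $\ln2$ by Lemma 1(a). If $j\le b^2/2$, each real item costs at least $h(b-j/b)-b^{-2}\ge h(b)-3j/b^2$. This gives $F\ge kh(b)+1/2$. If $j>b^2/2$, the dummies alone cost more than that.

So any ranking with $F\le F^*+1/(4bN)$ solves the consensus instance. Since $F^*$ is polynomially bounded, an inverse polynomial $\varepsilon$ achieves this accuracy. □

### 6.3 Matrices that do not come from rankings

Section 6.1 of [Meilă et al., 2007] identifies the matrices satisfying (1) with the convex hull of the matrices of single rankings. For $n\ge3$ the hull is smaller, because a directed triangle violates (2). This distinction decides whether an approximation scheme exists.

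**Theorem 3** *For $\{0,1\}$-valued matrices that are only required to satisfy (1), approximating $F^*$ within a factor $1.36$ is NP-hard.*

**Proof.** Vertex cover is NP-hard to approximate within any factor below $10\sqrt5-21>1.36$ [Dinur and Safra, 2005]. It has an approximation-preserving reduction to minimum feedback vertex set in tournaments [Speckenmeyer, 1989].

Take a tournament on $k$ vertices whose minimum feedback vertex set has size $\ell$, and fix a small $\delta>0$. Replace each vertex by a linearly ordered group of $b=\lceil(k/\delta)^{1/\delta}\rceil$ items. Between groups, set $Q_{xy}=1$ when the arc goes from the group of $x$ to the group of $y$. Listing the groups of the feedback set first, and the other items in topological order, shows that $F^*\le\ell b\ln(kb)$.

Conversely, take any ranking, and call $x$ *cheap* if $V_x<\delta b$. Let $X$ be the set of vertices with fewer than $\delta b$ cheap items. Suppose that a cycle avoids $X$, and take the earliest cheap item $x$ in its groups. The preceding group on the cycle has at least $\delta b$ items after $x$. Then $V_x\ge\delta b$, a contradiction. So $X$ is a feedback vertex set.

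By Lemma 1(a), an item that is not cheap costs at least $\ln(\delta b)$. Hence $F\ge|X|(1-\delta)b\ln(\delta b)$. The reduction therefore loses a factor of at most $(1+\delta)/(1-\delta)^2$, which tends to $1$ as $\delta\to0$. □

## 7 Related work and Discussion

The closest work is that of [Meilă et al., 2007], from which we take the problem and the sufficient statistics. [Mandhani and Meilă, 2009] improved the exact search. Consensus ranking is now known to be NP-hard even for three rankings [Peters, 2026, Madarasi, 2026]. For data drawn from a Mallows model of fixed concentration it can be solved in polynomial time with high probability [Braverman and Mossel, 2009]. [Busa-Fekete et al., 2019] give sample complexity bounds for data drawn from generalized Mallows models. Weighted aggregation has been studied with weights that are given in advance [Kumar and Vassilvitskii, 2010, Farnoud et al., 2012], including approximation schemes for certain families of weights [Aveni et al., 2024]. In Theorem 1 the data are arbitrary and all $n-1$ weights are optimized.

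Several of our tools are borrowed. Random pivots for aggregation come from [Ailon et al., 2005], and the scheme of [Kenyon-Mathieu and Schudy, 2007] also uses divide and conquer. Enumerating the labels of a small sample is the exhaustive sampling of [Arora et al., 1995]. Making a constant number of trials at each recursive call follows [Karger and Stein, 1996]. The floor $\varepsilon\mu_v$ is modeled on the maximal function weights of [Coifman and Rochberg, 1980]. What we add is the recursion with exit costs and prices, the reference tree, and the potential of Lemma 6, which lets a constant sample size suffice at every depth.

The exponent $C(\varepsilon)$ is very large, and we have not implemented the algorithm. The guarantee concerns the negative log-likelihood, so it does not say that the returned ranking is close to an optimal one. We leave open whether the scheme can be made deterministic, and whether the exponent of $n$ can be made independent of $\varepsilon$.
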